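# The Price of Stability for Autoencoders in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable autoencoder represents each element of a model class by a few numbers, using a Lipschitz encoder and a Lipschitz decoder. In Hilbert space, a class covered by $2^n$ balls of radius $\varepsilon$ has such an autoencoder with $O(n)$ latent coordinates, Lipschitz constants $O(1)$ and error $O(\varepsilon)$. Cohen, DeVore, Petrova and Wojtaszczyk proved this and asked for the best comparison of this kind in a general Banach space. There they obtained Lipschitz constants $O(n^{5/4})$ and error $O(n^{5/2}\varepsilon)$.

We show that the optimal exponent for the Lipschitz constants is $1/2$. Constants $O(\sqrt n)$ suffice with $O(n)$ coordinates and error $O(n\varepsilon)$. They also suffice with $O(n^{2+\eta})$ coordinates and error $O(\varepsilon)$, for any fixed $\eta>0$. This determines, up to logarithms, the worst-case tradeoff between stability and accuracy at polynomial latent dimension.

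## 1 Introduction

Let $K$ be a compact subset of a real Banach space $X$. Autoencoding is the problem of finding an encoder $a$ and a decoder $M$ such that
$$f\approx M(a(f))\quad\text{for all } f\in K,\qquad a:X\to Y,\quad M:Y\to X,$$
where the latent space $Y$ is $\mathbb R^m$ with a norm of our choice. With no regularity requirement, one latent coordinate gives any desired accuracy. Such a code is useless in computation, since a tiny perturbation destroys it.

Cohen, DeVore, Petrova and Wojtaszczyk [5] therefore require both maps to be $\gamma$-Lipschitz. The *stable manifold width* $\bar\delta_{m,\gamma}(K)$ is the infimum of $\sup_{f\in K}\|f-M(a(f))\|$ over all such $a$, $M$ and $Y$. If the encoder need only be defined on $K$, the width is written $\delta^*_{m,\gamma}(K)$, so $\delta^*\le\bar\delta$. These widths serve as a benchmark for stable approximation by neural networks [6]. We call $\mathrm{Lip}(a)\,\mathrm{Lip}(M)$ the *condition number*. After rescaling $Y$, a condition number of $\gamma^2$ gives two $\gamma$-Lipschitz maps.

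The natural point of comparison is the entropy number $\varepsilon_n(K)$, the infimum of radii for which $2^n$ balls cover $K$. In Hilbert space, [5] proves
$$\delta^*_{26n,\,2}(K)\le 3\,\varepsilon_n(K).$$
Many learning problems measure error in other norms, such as the uniform norm. Finding the best comparison for a general Banach space is described in [5] as a central question that is not completely answered there. The bound in [5, Theorem 5.1] is
$$\bar\delta_{26n,\;Cn^{5/4}}(K)\le Cn^{5/2}\,\varepsilon_n(K).$$
If $\varepsilon_n(K)\asymp n^{-r}$ with $r\le 5/2$, this bound does not even tend to zero.

**Our Contributions:** We determine how fast the Lipschitz constants must grow. We also show that, at this optimal growth, the error need only lose a constant factor. Throughout, $n\ge1$, and $c,C$ are positive absolute constants unless a subscript shows a dependence.

**Theorem 1.1.** *Let $S$ be a set of at most $2^n$ points in a Banach space $X$. There are $m\le Cn$ and maps $a:X\to\ell_2^m$ and $M:\ell_2^m\to X$, with condition number at most $Cn$, such that $M(a(s))=s$ for all $s\in S$. Consequently, every compact $K\subset X$ satisfies*
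$$\bar\delta_{Cn,\;C\sqrt n}(K)\le Cn\,\varepsilon_n(K).$$

The encoder in this theorem embeds $S$ into Euclidean space with distortion $O(\log|S|)$, as in Bourgain's theorem [3]. The new point is that a decoder on the whole latent space costs only a further constant factor.

The factor $n$ in the error comes from moving a point of $K$ to the nearest point of a net. Our second theorem removes it, at the cost of more coordinates.

**Theorem 1.2.** *For every $\eta>0$, every Banach space $X$ and every compact $K\subset X$,*
$$\bar\delta_{m,\gamma}(K)\le 600\,\varepsilon_n(K)\qquad\text{whenever } m\ge C_\eta n^{2+\eta}\text{ and }\gamma\ge C_\eta\sqrt n .$$

The growth $\sqrt n$ is essentially forced. Known inequalities for expanders [11, 17] give sets of $2^n$ points, so with $\varepsilon_n=0$, whose width is positive unless $\gamma^2\ge cn/\log(2m)$. For Euclidean latent spaces the logarithm disappears, and the condition number in Theorem 1.1 is optimal up to a constant. Combining these sets with Theorem 1.2 gives the tradeoff between stability and accuracy.

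**Theorem 1.3.** *Fix $r,\eta>0$. Let $E_r(m,\gamma)$ be the supremum of $\bar\delta_{m,\gamma}(K)$ over all Banach spaces and all compact sets with $\varepsilon_n(K)\le n^{-r}$ for every $n\geq 1$. If $\gamma\ge C_\eta$ and $m\ge\gamma^{4+\eta}$, then*
$$c_r\,(\gamma^2\log m)^{-r}\le E_r(m,\gamma)\le C_{r,\eta}\,\gamma^{-2r}.$$
*The same holds with $\delta^*$ in place of $\bar\delta$.*

We do not claim that the error factor $n$ in Theorem 1.1, or the dimension $n^{2+\eta}$ in Theorem 1.2, is optimal.

## 2 Our Construction

We first build an autoencoder whose latent space is a Hilbert space of large dimension. We then reduce the dimension inside that Hilbert space, where Lipschitz maps extend without loss. The final dimension is the logarithm of a covering number of the set of codes.

For Theorem 1.1, the code lists the positions of the input in a family of random trees. Each tree has a decoder with constant Lipschitz norm, and each point of $S$ is decoded correctly by most trees. We combine the answers with a Lipschitz majority vote.

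For Theorem 1.2, this gives a first estimate with error $O(n\varepsilon)$, which we refine through $O(\log n)$ scales. At scale $R$, the code of $x$ is the square root of a probability distribution on net points, concentrated within $O(R)$ of $x$.

A softmax of distances would be stable and well concentrated. However, it depends on $2^n$ separate distances, and we have no useful bound on the covering number of its range. We use instead the equilibrium of a short chain of softmax distributions with antisymmetric coupling. Antisymmetry keeps the Lipschitz constants of the links from multiplying. A sampling argument shows that the last distribution in the chain ranges over a small set.

## 3 Related Work

The argument of [5] embeds a net using [3, 8], and then extends the embedding and its inverse. The losses of these steps multiply. One can improve it with known tools: Bourgain's map is Lipschitz on all of $X$, and Banach-valued maps on subsets of $\ell_2^m$ extend with loss $O(\sqrt m)$ by Lee and Naor [10]. This gives condition number and error factor $O(n^{3/2})$, the best we know how to obtain by composing existing theorems. Theorem 1.1 avoids the extension loss.

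Lipschitz widths [19] require stability only of the decoder. They are bounded by entropy numbers in every Banach space. Lower bounds for embeddings into low-dimensional normed spaces are due to Linial, London and Rabinovich [11], Matoušek [13] and Naor [17]. Our lower bound is a direct application of this work.

Our random trees come from the Ramsey partitions of Mendel and Naor [15], which build on [1, 4]. The vote is a Lipschitz version of the metric median trick [18, 7]. The softmax chain is a quantal response equilibrium [14] of a zero-sum network game. Its covering bound uses the idea of replacing a mixed strategy by samples, as in Maurey's empirical method and [12], together with a change of measure familiar from [16].

## 4 Theoretical Results

We state five lemmas and derive the upper bounds from them. The lemmas and Theorem 1.3 are proved in Appendix A.

The first lemma reduces dimension in Hilbert space. Randomly projecting a net and accepting an additive slack is the technique used for generative models in [2]. The nonlinear form below is due to [5].

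**Lemma 4.1.** *Let $T$ be a subset of a Hilbert space $H$, covered by at most $e^h$ closed balls of radius $\delta\ge0$, where $h\ge1$. There are $m\le Ch$, a $1$-Lipschitz map $P:H\to\ell_2^m$ and a $2$-Lipschitz map $Q:\ell_2^m\to H$ with $\|Q(P(u))-u\|\le3\delta$ for all $u\in T$.*

Next, a random autoencoder with the desired condition number reconstructs each point with constant probability.

**Lemma 4.2.** *Let $S\subset X$ with $|S|\le2^n$. There is a finite probability space $\Omega$, and for each $\omega\in\Omega$ a Euclidean space $H_\omega$ and maps $e_\omega:X\to H_\omega$ and $d_\omega:H_\omega\to X$, such that $\mathrm{Lip}(e_\omega)\le192n$, $\mathrm{Lip}(d_\omega)\le24$, and*
$$\mathbb P\big(d_\omega(e_\omega(s))=s\big)\ge3/4\qquad\text{for every } s\in S.$$

Averaging the reconstructions would be stable but inexact. The following vote is both stable and exact.

**Lemma 4.3.** *For every finite probability space $\Omega$ there is a $C$-Lipschitz map $\mathrm{Maj}:L_1(\Omega;X)\to X$ such that $\mathrm{Maj}(Z)=s$ whenever $\mathbb P(Z=s)\ge3/4$.*

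*Proof of Theorem 1.1.* Let $H=\bigoplus_\omega H_\omega$ with $\|u\|^2=\mathbb E\|u_\omega\|^2$. Define
$$e(x)=(e_\omega(x))_\omega,\qquad d(u)=\mathrm{Maj}\big((d_\omega(u_\omega))_\omega\big).$$
Then $\mathrm{Lip}(e)\le192n$. Since the $L_1$ norm is at most the $L_2$ norm, $\mathrm{Lip}(d)\le C$. Moreover, $d\circ e$ fixes $S$.

Apply Lemma 4.1 to $T=e(S)$ with $\delta=0$, and set $a=P\circ e$ and $M=d\circ Q$. The map $M\circ a$ is $Cn$-Lipschitz and fixes $S$. Hence $\|M(a(f))-f\|\le(Cn+1)\,\mathrm{dist}(f,S)$ for all $f\in X$. Taking $S$ to be the centers of a cover of $K$ gives the bound on the width. ∎

The main step towards Theorem 1.2 is a code that locates a point at one scale and has a small range.

**Lemma 4.4.** *Let $S\subset X$ with $|S|\le2^n$, and suppose every point of $K$ is within $\varepsilon>0$ of $S$. For every $R\ge100\varepsilon$ and every integer $L\ge2$, there is a map $u$ from $X$ to the unit sphere of $\ell_2^S$ such that:*

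1. *$\mathrm{Lip}(u)\le100Ln/R$.*
2. *For every $x\in K$, $\ \sum_{s:\|s-x\|\le2R}u(x)_s^2\ge0.97$.*
3. *The set $u(K)$ is covered by at most $\exp\big(CL^3n^{2+1/(L-1)}\big)$ balls of radius $0.01$.*

The last lemma combines the scales with no loss depending on their number.

**Lemma 4.5.** *Let $S\subset X$ be finite, let $B$ be the unit ball of $\ell_2^S$, and let $R_j=2^{-j}R_0$ for $0\le j\le\ell$, where $R_0>0$ and $\ell\ge1$. There is a map $F:X\times B^\ell\to X$ that is $C$-Lipschitz for the norm*
$$\|(z,v_1,\dots,v_\ell)\|=\max\{\|z\|,\,R_1\|v_1\|_2,\dots,R_\ell\|v_\ell\|_2\}$$
*and has the following property. If $\|z-x\|\le R_0$ and $\sum_{s:\|s-x\|\le2R_j}v_{j,s}^2\ge7/8$ for all $j\ge1$, then $\|F(z,v_1,\dots,v_\ell)-x\|\le6R_\ell$.*

*Proof of Theorem 1.2.* Fix $\varepsilon>\varepsilon_n(K)$, and let $S$ be the centers of a cover of $K$ by $2^n$ balls of radius $\varepsilon$. Take $a_0,M_0$ from Theorem 1.1, scaled so that $\mathrm{Lip}(a_0)\le Cn$ and $\mathrm{Lip}(M_0)\le1$. Their error on $K$ is at most $Cn\varepsilon$. Choose $1\le\ell\le C\log(2n)$ so that $R_0=100\cdot2^\ell\varepsilon$ exceeds this error. Then $R_\ell=100\varepsilon$.

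For $1\le j\le\ell$, let $u_j$ be the map of Lemma 4.4 at scale $R_j$. Let $P_j,Q_j$ be the maps of Lemma 4.1 for $u_j(K)$ with $\delta=0.01$. Let $\Pi$ be the nearest-point projection onto $B$. Define
$$a(x)=\big(a_0(x),\,(R_jP_j(u_j(x)))_{j=1}^{\ell}\big),\qquad M(y)=F\big(M_0(y_0),\,(\Pi Q_j(y_j/R_j))_{j=1}^{\ell}\big).$$
Give the latent space the norm $\max_j\|y_j\|_2$. Then $\mathrm{Lip}(a)\le CLn$ and $\mathrm{Lip}(M)\le C$.

For $x\in K$, the vector $\Pi Q_jP_ju_j(x)$ is within $0.03$ of $u_j(x)$. Since $(\sqrt{0.97}-0.03)^2>7/8$, Lemma 4.5 gives error at most $6R_\ell=600\varepsilon$.

The latent dimension is at most $CL^3n^{2+1/(L-1)}\log(2n)$. Choose $L$ with $1/(L-1)<\eta$, and let $\varepsilon$ decrease to $\varepsilon_n(K)$. ∎

## 5 Conclusion

In an arbitrary norm, matching the accuracy of an $n$-bit code requires Lipschitz constants of order $\sqrt n$, up to a logarithmic factor, when the latent dimension is polynomial. For entropy decay $n^{-r}$, the best worst-case error of a $\gamma$-stable autoencoder is therefore $\gamma^{-2r}$ up to logarithms.

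Our results do not determine the least latent dimension at which a constant error factor is possible. For non-Euclidean latent norms they also leave a factor $\sqrt{\log n}$ between the upper and lower bounds on $\gamma$. Finally, the constructions use the entire net, and we make no claim about their running time.

## Appendix A

### A.1 Proof of Lemma 4.1

Let $T_0$ be the set of centers. By the Johnson–Lindenstrauss lemma, there is a map $T_0\to\ell_2^m$ with $m\le Ch$ that multiplies every distance by a factor in $[1/2,1]$. Kirszbraun's theorem says that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. Extend this map to $P$ and its inverse to $Q$. Then $Q\circ P$ is $2$-Lipschitz and fixes $T_0$, so it moves points of $T$ by at most $3\delta$. ∎

### A.2 Proof of Lemma 4.2

We use two known facts.

* **Padded partitions** [15, Lemma 3.1]. For every finite metric space and every $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ such that, for every point $s$ and every $0<t\le\Delta/8$,
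$$\mathbb P\big(B(s,t)\text{ lies in one cell}\big)\ge\left(\frac{|B(s,\Delta/8)|}{|B(s,\Delta)|}\right)^{16t/\Delta}.$$
* **Extension into trees** [9]. A finite weighted tree, with its edges viewed as intervals, is hyperconvex. Equivalently, a Lipschitz map into it from a subset of any metric space extends to the whole space with the same constant.

We may assume $|S|\ge2$. Choose integers $j_0<j_1$ so that $8^{j_0}$ is less than the minimum distance in $S$ and $8^{j_1}\ge\operatorname{diam}S$. For $j_0\le j<j_1$, draw independent padded partitions $\mathcal P_j$ of $S$ with $\Delta=8^j$. Put $\mathcal P_{j_1}=\{S\}$. These draws form the outcome $\omega$.

Let $U$ be the set of $s\in S$ such that $B(s,8^j/(64n))\cap S$ lies in one cell of $\mathcal P_j$ for every $j$. The ratios of ball sizes telescope, so
$$\mathbb P(s\in U)\ge(2^{-n})^{1/(4n)}>3/4.$$

Form a rooted tree $\mathcal T$ whose level-$j$ vertices are the cells of the common refinement of $\mathcal P_j,\dots,\mathcal P_{j_1}$. Join each level-$j$ cell to the level-$(j+1)$ cell containing it by an edge of length $8^j$. The leaves are the points of $S$. If $j$ is the highest level separating $s$ from $s'$, then
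$$d_{\mathcal T}(s,s')=2\sum_{i=j_0}^j8^i\le3\cdot8^j.$$
We define four maps.

1. If $s\in U$, then $\|s-s'\|\ge8^j/(64n)$, because $\mathcal P_j$ separates the two points. So the map from $U$ to the leaves is $192n$-Lipschitz. Extend it to $f:X\to\mathcal T$. If $U$ is empty, take $f$ constant.
2. Let $H_\omega$ have one coordinate per edge. Let $\psi:\mathcal T\to H_\omega$ record how much of each edge lies on the path from the root to the given point. This map is an isometry into $\ell_1$, so it is $1$-Lipschitz into $\ell_2$.
3. For leaves, $\|\psi(s)-\psi(s')\|_2\ge8^j\ge d_{\mathcal T}(s,s')/3$. So $\psi(s)\mapsto s$ extends to a $3$-Lipschitz map $g:H_\omega\to\mathcal T$.
4. Let $\pi:\mathcal T\to X$ send each cell to one of its points and be affine on edges. The endpoints of an edge of length $8^j$ are sent into a cell of diameter at most $8^{j+1}$. So $\pi$ is $8$-Lipschitz.

Set $e_\omega=\psi\circ f$ and $d_\omega=\pi\circ g$. These maps have the stated constants, and $d_\omega\circ e_\omega$ fixes $U$. ∎

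### A.3 Proof of Lemma 4.3

Let $W$ be the set of $w:\Omega\to[0,1]$ with $\mathbb Ew=3/4$. Define
$$\phi_Z(z)=\min_{w\in W}\mathbb E\big[w\,\|Z-z\|\big],\qquad\rho(Z)=\inf_{z\in X}\phi_Z(z).$$
The function $\phi_Z(z)$ is $1$-Lipschitz in $z$ and in $Z\in L_1$, and $\rho$ is $1$-Lipschitz. Any $w,w'\in W$ satisfy $\mathbb E\min(w,w')\ge1/2$. The triangle inequality therefore gives
$$\|z-z'\|\le2\phi_Z(z)+2\phi_Z(z').\tag{1}$$

Since $\Omega$ is finite, $\rho(Z)=0$ exactly when $Z$ takes some value with probability at least $3/4$. In that case let $\mathrm{Maj}(Z)$ be this value. Otherwise write $\rho=\rho(Z)$ and set
$$\theta(\omega)=\big(8\rho-\phi_Z(Z(\omega))\big)_+,\qquad\mathrm{Maj}(Z)=\frac{\mathbb E[\theta Z]}{\mathbb E\theta}.$$

To bound the denominator, fix $z$ and let $t=\phi_Z(z)>0$. The minimizing $w$ puts mass at most $1/4$ on the event $\|Z-z\|>4t$. So the complementary event has probability at least $1/2$, and on it $\phi_Z(Z(\omega))\le5t$. Letting $t$ approach $\rho$ gives
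$$\mathbb E\theta\ge3\rho/2.\tag{2}$$
Whether or not $\rho(Z)=0$, inequality (1) implies that for every $z$,
$$\|\mathrm{Maj}(Z)-z\|\le16\rho(Z)+2\phi_Z(z).\tag{3}$$

Now let $\delta=\mathbb E\|Z-Z'\|>0$, and use primes for quantities associated with $Z'$.

*Case $\rho\le2\delta$.* Choose $z$ with $\phi_Z(z)\le3\delta$. Then $\rho'\le3\delta$ and $\phi_{Z'}(z)\le4\delta$. Applying (3) twice gives $\|\mathrm{Maj}(Z)-\mathrm{Maj}(Z')\|\le94\delta$.

*Case $\rho>2\delta$.* Here $\rho/2\le\rho'\le3\rho/2$. Choose $z$ with $\phi_Z(z)\le3\rho/2$, so that $\phi_{Z'}(z)\le2\rho$. By (1), $\|Z-z\|\le28\rho$ wherever $\theta>0$, and $\|Z'-z\|\le28\rho$ wherever $\theta'>0$. Pointwise on $\Omega$,
$$|\theta-\theta'|\le9\delta+\|Z-Z'\|,$$
$$\|\theta(Z-z)-\theta'(Z'-z)\|\le8\rho\|Z-Z'\|+28\rho|\theta-\theta'|.$$
Compare the quotients $\mathbb E[\theta(Z-z)]/\mathbb E\theta$ and $\mathbb E[\theta'(Z'-z)]/\mathbb E\theta'$. Their numerators differ by at most $288\rho\delta$, and their denominators by at most $10\delta$. Both quotients have norm at most $28\rho$. By (2),
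$$\|\mathrm{Maj}(Z)-\mathrm{Maj}(Z')\|\le\frac{288\rho\delta+280\rho\delta}{3\rho/2}\le400\delta.\qquad∎$$

### A.4 Proof of Lemma 4.4

Put $\beta=100Ln$ and $\bar d(x,y)=\min\{\|x-y\|/R,1\}$, which is a metric. Let $D$ be the symmetric matrix $(\bar d(s,s'))_{s,s'\in S}$. For $h\in\mathbb R^S$, let $\sigma(h)$ be the distribution on $S$ proportional to $e^{\beta h}$.

Write $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. We use the standard inequalities $\|p-q\|_1^2\le J(p,q)$ and $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

**Definition A.1.** A *chain of length $l$ with input $g\in\mathbb R^S$* is a sequence of distributions $p_1,\dots,p_l$ on $S$ such that $p_i=\sigma(h_i)$, where $p_{l+1}=0$ and
$$h_1=Dp_2-g,\qquad h_i=Dp_{i+1}-Dp_{i-1}\quad(2\le i\le l).$$

**Lemma A.2.** *For every $l\ge1$ and every $g$ there is exactly one chain. Chains of length $l$ with inputs $g,g'$ satisfy*
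$$\sum_{i=1}^lJ(p_i,p_i')=-\beta\langle p_1-p_1',\,g-g'\rangle.\tag{4}$$

*Proof.* Existence follows from Brouwer's fixed point theorem. Since $p_i-p_i'$ sums to zero, the normalizing constants drop out and
$$J(p_i,p_i')=\langle p_i-p_i',\,\ln p_i-\ln p_i'\rangle=\beta\langle p_i-p_i',\,h_i-h_i'\rangle.$$
Sum over $i$. By the symmetry of $D$, each term $\langle p_i-p_i',D(p_{i+1}-p_{i+1}')\rangle$ occurs once with each sign. This proves (4). Taking $g=g'$ proves uniqueness. ∎

Let $p_1(x),\dots,p_L(x)$ be the chain with input $g_x=\bar d(x,\cdot)$, and define $u(x)=\sqrt{p_L(x)}$.

**Property 1.** We have $\|g_x-g_{x'}\|_\infty\le\bar d(x,x')$. By (4) and $\|p-q\|_1^2\le J(p,q)$,
$$\|p_1(x)-p_1(x')\|_1\le\beta\,\bar d(x,x').$$
Substituting this back into (4) gives
$$\|u(x)-u(x')\|_2^2\le J(p_L(x),p_L(x'))\le\beta^2\bar d(x,x')^2.$$
So $\mathrm{Lip}(u)\le\beta/R$.

**Property 2.** Let $x\in K$, and choose $s\in S$ with $\|x-s\|\le\varepsilon$. Then $\bar d(x,s)\le0.01$. The distribution $\sigma(h)$ maximizes $\langle p,h\rangle+\beta^{-1}\mathrm{Ent}(p)$, and the Shannon entropy is at most $n$. Hence $\langle p_i,h_i\rangle\ge h_i(s)-n/\beta$. When we sum over $i$, both sides telescope:
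$$-\langle p_1,g_x\rangle\ge(Dp_L)(s)-(Dp_1)(s)-g_x(s)-Ln/\beta.$$
By the triangle inequality, $(Dp_1)(s)-\langle p_1,g_x\rangle\le\bar d(x,s)$. Therefore
$$\mathbb E_{v\sim p_L}\bar d(s,v)=(Dp_L)(s)\le2\bar d(x,s)+Ln/\beta\le0.03.$$
Thus $p_L$ puts mass at least $0.97$ within distance $R$ of $s$, and hence within $2R$ of $x$.

**Property 3.** We construct a random distribution $q_L$, whose law does not depend on $x$, that is close to any given $p_L(x)$ with probability not too small. Put
$$\Lambda=(40000\beta)^{1/(L-1)},\qquad\tau_i=\beta\Lambda^{1-i},\qquad k_i=\lceil\beta^2/\tau_{i+1}\rceil.$$
Then $\tau_1=\beta$, $\tau_L=1/40000$ and $k_i\tau_i\le2\beta^2\Lambda$.

Draw $s$ uniformly from $S$ and set $q_1=p_1(s)$. For $i=1,\dots,L-1$, draw $k_i$ independent points $v_1,\dots,v_{k_i}$ from $q_i$. Let $q_{i+1}$ be the first distribution in the chain of length $L-i$ with input
$$\hat g=\frac1{k_i}\sum_{t=1}^{k_i}\bar d(v_t,\cdot).$$

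Fix $x\in K$ and write $p_i=p_i(x)$. Say that stage $i$ *succeeds* if $\mathrm{KL}(p_i\|q_i)\le\tau_i$. If $\|s-x\|\le\varepsilon$, then (4) gives $\mathrm{KL}(p_1\|q_1)\le2\beta\bar d(x,s)\le\beta$. So stage 1 succeeds with probability at least $2^{-n}$.

Let $G\subseteq S^{k_i}$ be the set of tuples that make stage $i+1$ succeed. This set does not depend on the earlier draws. We claim that
$$p_i^{\otimes k_i}(G)\ge1/2.\tag{5}$$
The sequence $p_{i+1},\dots,p_L$ is the chain of length $L-i$ with input $Dp_i$. Put $\xi=\beta(Dp_i-\hat g)$. By (4),
$$J(p_{i+1},q_{i+1})\le\langle q_{i+1}-p_{i+1},\xi\rangle.$$
The variational formula for relative entropy gives $\langle q_{i+1},\xi\rangle\le\mathrm{KL}(q_{i+1}\|p_{i+1})+\ln\langle p_{i+1},e^\xi\rangle$. Cancelling one of the two divergences,
$$\mathrm{KL}(p_{i+1}\|q_{i+1})\le\ln\langle p_{i+1},e^\xi\rangle-\langle p_{i+1},\xi\rangle.$$
Suppose the tuple is drawn from $p_i^{\otimes k_i}$. Then each coordinate of $\xi$ has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{\xi(v)}\le e^{\beta^2/(8k_i)}$. By Jensen's inequality, the right side has mean at most $\beta^2/(8k_i)\le\tau_{i+1}/8$. Markov's inequality proves (5).

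The tuple is actually drawn from $q_i^{\otimes k_i}$. For any distributions $\mu,\nu$ and event $G$, data processing gives
$$\mathrm{KL}(\mu\|\nu)\ge\mu(G)\ln\frac1{\nu(G)}-\ln2.$$
If stage $i$ has succeeded, then $\mathrm{KL}(p_i^{\otimes k_i}\|q_i^{\otimes k_i})\le k_i\tau_i$. Together with (5), this yields
$$q_i^{\otimes k_i}(G)\ge\exp(-2k_i\tau_i-2\ln2)\ge\exp(-4\beta^2\Lambda-2).$$
So all stages succeed with probability at least $e^{-h}$, where
$$h=n+L(4\beta^2\Lambda+2)\le CL^3n^{2+1/(L-1)}.$$

On this event, $\|u(x)-\sqrt{q_L}\|_2\le1/200$. Points of $u(K)$ at distance greater than $0.01$ therefore have disjoint success events. Every such separated subset has at most $e^h$ elements, and a maximal one gives the required cover. ∎

### A.5 Proof of Lemma 4.5

Lipschitz constants refer to the norm in the statement. The domain is convex, so a uniform local Lipschitz bound suffices.

**An estimate at each scale.** Let $w_j$ be the measure on $S$ with masses $v_{j,s}^2$. Its total mass is at most $1$. Define
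$$\lambda_{j,s}=v_{j,s}^2\,\big(w_j(B(s,4R_j))-\tfrac12\big)_+,\qquad c_j=\sum_s\lambda_{j,s},\qquad z_j=\frac1{c_j}\sum_s\lambda_{j,s}\,s,$$
where $z_j$ is defined when $c_j>0$. Also set $z_0=z$ and $c_0=1$.

For two inputs we have $\|w_j-w_j'\|_1\le2\|v_j-v_j'\|_2$, and hence $\|\lambda_j-\lambda_j'\|_1\le3\|v_j-v_j'\|_2$. So $c_j$ is $(3/R_j)$-Lipschitz.

Two balls of $w_j$-mass greater than $1/2$ intersect. So the support of $\lambda_j$ has diameter at most $8R_j$. If $\|\lambda_j-\lambda_j'\|_1<c_j$, the two supports meet, and
$$\|z_j-z_j'\|\le16R_j\,\big\|\lambda_j/c_j-\lambda_j'/c_j'\big\|_1\le32R_j\|\lambda_j-\lambda_j'\|_1/c_j.$$
Thus $z_j$ is locally $C$-Lipschitz where $c_j>1/16$.

**Deciding how far to refine.** For $j\ge1$, put $g_j=0$ if $\min(c_j,c_{j-1})\le1/16$. Otherwise put
$$g_j=\Big(\min\big\{2,\ 16c_j-2,\ 16c_{j-1}-2,\ 20-\|z_j-z_{j-1}\|/R_j\big\}\Big)_+.$$
This formula already vanishes when $\min(c_j,c_{j-1})\le1/8$, so $g_j$ is $(C/R_j)$-Lipschitz on the whole domain. Define
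$$b_1=R_1g_1,\qquad b_j=\min\{R_jg_j,\ b_{j-1}-R_{j-1}\},\qquad t_j=\min\{1,(b_j/R_j)_+\}.$$
Taking minima and subtracting constants preserve Lipschitz constants. So every $b_j$ is $C$-Lipschitz with the same $C$, and $t_j$ is $(C/R_j)$-Lipschitz. Also $t_j\le g_j$. Set
$$F=z_0+\sum_{j=1}^\ell t_j(z_j-z_{j-1}),$$
where a term with $t_j=0$ is zero.

**Stability.** Each term of the sum is locally $C$-Lipschitz. Indeed, it vanishes near any point where $\min(c_j,c_{j-1})<1/8$ or $\|z_j-z_{j-1}\|>20R_j$. Near any other point it is the product of $t_j\in[0,1]$ and a $C$-Lipschitz map of norm at most $21R_j$.

Fix a point of the domain, and let $j$ be the largest index with $b_j\ge0$ there. Such an index exists because $b_1\ge0$. The recursion gives $b_i\ge R_i$ for $i<j$, with strict inequality for $i<j-1$. In a neighborhood of the point, therefore, $t_i=1$ for $i<j-1$ and $t_i=0$ for $i>j$. If $j\ge2$, then in this neighborhood
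$$F=z_{j-2}+t_{j-1}(z_{j-1}-z_{j-2})+t_j(z_j-z_{j-1}).$$
Since $g_{j-1}\ge1$ at the point, we have $c_{j-2}>1/8$, so $z_{j-2}$ is locally $C$-Lipschitz as well. If $j=1$, then locally $F=z_0+t_1(z_1-z_0)$. In both cases $F$ is locally $C$-Lipschitz.

**Accuracy.** Assume the hypotheses of the lemma hold for $x$. Every $s\in B(x,2R_j)$ has $w_j(B(s,4R_j))\ge7/8$. Hence $c_j\ge\frac78\cdot\frac38>\frac14$.

If $\lambda_{j,s}>0$, then $B(s,4R_j)$ meets $B(x,2R_j)$. So $\|z_j-x\|\le6R_j$, and this also holds for $j=0$. It follows that $\|z_j-z_{j-1}\|\le18R_j$, and so $g_j=2$ for all $j$. By induction $b_j=2R_j$ and $t_j=1$. Thus $F=z_\ell$, which is within $6R_\ell$ of $x$. ∎

### A.6 Proof of Theorem 1.3

For the upper bound, apply Theorem 1.2 with $\eta/2$ in place of $\eta$ and $n=\lfloor c_\eta\gamma^2\rfloor$, where $c_\eta$ is sufficiently small.

For the lower bound, take for each $n\ge3$ a $4$-regular graph $G_n$ on $2^n$ vertices with spectral gap at least an absolute constant. Its diameter is at most $Cn$, and its average distance is at least $cn$. By [17, Theorem 1], every map $y$ from its vertices to an $m$-dimensional normed space satisfies
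$$\operatorname*{avg}_{u,v}\|y_u-y_v\|\le C\log(2m)\max_{\{u,v\}\text{ an edge}}\|y_u-y_v\|.\tag{6}$$
For Euclidean targets, the usual spectral gap inequality gives (6) without the logarithm [11].

Every finite metric space embeds isometrically in $C[0,1]$. Let $S_n\subset C[0,1]$ be a copy of $G_n$ that contains $0$ and has edge length $n^{-r-1}$. Suppose an autoencoder with condition number at most $\gamma^2$ has error $e$ on $S_n$. Applying (6) to its encoder gives
$$cn^{-r}\le\operatorname*{avg}_{u,v\in S_n}\|u-v\|\le2e+C\gamma^2\log(2m)\,n^{-r-1}.$$
Hence, for an absolute constant $C_1\ge 5$,
$$\delta^*_{m,\gamma}(S_n)\ge cn^{-r}\qquad\text{whenever } n\ge C_1\gamma^2\log(2m).\tag{7}$$
Since $\varepsilon_n(S_n)=0$, this and its Euclidean version prove the optimality statements made after Theorem 1.2.

Finally, let $K=\bigcup_{n\ge3}S_n$. It is compact, because each $S_n$ is finite and lies within $Cn^{-r}$ of $0\in K$. The sets $S_3,\dots,S_n$ together have at most $2^{n+1}$ points, so $\varepsilon_{n+1}(K)\le Cn^{-r}$ for $n\ge 3$. After rescaling $K$ by a constant depending on $r$, we have $\varepsilon_n(K)\le n^{-r}$ for all $n\ge1$. Taking $n=\lceil C_1\gamma^2\log(2m)\rceil$ in (7) gives
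$$\bar\delta_{m,\gamma}(K)\ge\delta^*_{m,\gamma}(K)\ge c_r(\gamma^2\log m)^{-r}.\qquad∎$$
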